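# A SHORT PROOF OF THE BAHADUR REPRESENTATION OF LOCAL POLYNOMIAL QUANTILE ESTIMATORS FOR α-MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honda (2000) gave almost sure Bahadur representations for the local polynomial estimator of a $p$ times continuously differentiable conditional quantile function on $R^d$. They require a stationary process with a sufficiently fast polynomial α-mixing rate, a bandwidth proportional to $n^{-1/(2p+d)}$, and regularity of the error density and the local design. We give an elementary proof with the same remainders, under weaker assumptions. The estimator is located from one subgradient of the objective function, and no exponential inequality for mixing processes is quoted. The uniform versions follow for a Lipschitz kernel, a bounded design density and faster mixing.

*Key words and phrases*: Bahadur representation, conditional quantile, local polynomial fitting, α-mixing process, subgradient, martingale.

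## 1. Introduction

Consider $n$ consecutive observations of a stationary α-mixing process $W_i=(X_i',Y_i)'$, with $X_i\in R^d$ and $Y_i\in R$. Fix a level $0<\alpha<1$ and write $\theta(x)$ for the quantile at that level of $Y_i$ given $X_i=x$. When $\theta$ has $p$ continuous derivatives, it can be estimated by fitting a polynomial of degree $p-1$ near $x$ with the loss

$$H_\alpha(v)=|v|+(2\alpha-1)v \tag{1.1}$$

and a bandwidth $h$ proportional to $n^{-1/(2p+d)}$. Chaudhuri (1991) obtained the Bahadur representation of this estimator for independent data, and Honda (2000) extended it to polynomially mixing data. Under the conditions recalled in Section 2, Honda's remainder is $O(h^{3p/2}(\log n)^{3/4})$ if $Y_i$ depends on the past only through $X_i$. Otherwise it is $O(h^{2p-\eta})$, where $\eta\in(p/2,p)$ is limited by the mixing rate.

Honda's proof follows Babu (1989) and has three parts. It establishes a preliminary rate of convergence. It shows that the estimator nearly solves the estimating equation, by counting the observations that can be fitted exactly. It then bounds the oscillation of that equation over a ball. The first and third parts rest on the exponential inequality of Rio (1995) and Liebscher (1996). Later work covers other losses and bandwidths; see Cheng and De Gooijer (2009), and Kong *et al.* (2010), who use nested partitions and a coupling theorem. For independent data, Guerre and Sabbah (2012) use a bracketing maximal inequality.

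Our proof omits the first two parts and reduces the third to an estimate on a lattice. We test the subgradient inequality at one lattice point, slightly displaced from the proposed linear approximation in the direction of the estimator. This bounds the remainder directly. When $Y_i$ depends on the past only through $X_i$, the lattice estimate concerns martingales and follows from $e^y\le 1+y+y^2$ for $|y|\le1$. Sums that are not martingales are handled by applying the same inequality to blocks. We quote only the covariance inequality for bounded mixing variables and, for the second remainder, Khintchine's inequality.

The closest earlier argument is that of Niemiro (1992) for convex M-estimators with i.i.d. data. He uses convexity to extend an approximation of the subgradient from a finite net to a ball, and then locates the minimizer. Lemma 3.1 below shortens this by omitting the extension. Testing a solution against values at other points is familiar from monotone operators (Minty (1962)), and Hjort and Pollard (1993) emphasize that convexity makes a separate consistency proof unnecessary. Lemma 3.2 is the standard argument behind Freedman's (1975) inequality. Wu (2005, 2007) used martingale decompositions for Bahadur representations. The random signs in Lemma 3.5 are a device of Bradley (1983); see also Rio (2017, Chapter 7). What we add is the combination of these ideas into a short proof for the present problem.

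Section 2 states the representations at a fixed point, and Section 3 proves them. Section 4 deduces the uniform versions.

## 2. Local Bahadur representation

Let $\{W_i\}_{i\in\mathbb Z}$ be strictly stationary. Put $\mathcal F_i=\sigma(W_j:j\le i)$ and $\mathcal S_i=\sigma(X_i)\vee\mathcal F_{i-1}$. Throughout we suppose that

$$\alpha_k=\sup\{|P(E_1\cap E_2)-P(E_1)P(E_2)|:E_1\in\mathcal F_0,\ E_2\in\sigma(W_j:j\ge k)\}\le Ck^{-r},$$

with $r$ specified in each theorem. The letter $C$ denotes positive constants that may change from line to line, and $n$ is always large. For random quantities, an $O(\cdot)$ bound means that with probability one it holds for all large $n$, with a nonrandom constant.

Let $\epsilon_i=Y_i-\theta(X_i)$ and $G(u,v)=P(\epsilon_i\le v\mid X_i=u)$, and fix $x$. We keep the numbering of Honda's assumptions and list only those we use.

ASSUMPTION 1. $\theta$ has continuous derivatives up to order $p$ near $x$.

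ASSUMPTION 3. For $(u,v)$ near $(x,0)$, $G(u,\cdot)$ has a density $g(u,\cdot)$ with

$$|g(u,v)-g(u,0)|\le C|v|^{1/2},\qquad C^{-1}\le g(u,0)\le C.$$

ASSUMPTION 4. The kernel $K$ is bounded, nonnegative and zero outside the closed unit ball, and $h$ is a constant multiple of $n^{-1/(2p+d)}$.

Let $\Lambda$ be the set of multi-indices $\lambda$ with $|\lambda|<p$. Define the vectors $z(u)=(u^\lambda)_{\lambda\in\Lambda}$ and $\beta^x=(h^{|\lambda|}\partial^\lambda\theta(x)/\lambda!)_{\lambda\in\Lambda}$, and put

$$K_i=K\Big(\frac{X_i-x}{h}\Big),\qquad Z_i=z\Big(\frac{X_i-x}{h}\Big),\qquad \rho_i=Z_i'\beta^x-\theta(X_i).$$

Honda writes $\overline{X_i-x}$ for $Z_i$ and $r_x(X_i)$ for $\rho_i$. With $N=nh^d$, let

$$\hat A=\frac1N\sum_{i=1}^nK_iZ_iZ_i'\,g(X_i,0),\qquad A=E\hat A.$$

ASSUMPTION 5. The eigenvalues of $A$ lie in $[C^{-1},C]$, and $E(K_iK_j)\le Ch^{d+1}$ for $i\ne j$.

ASSUMPTION 8. The conditional distribution of $Y_i$ given $\mathcal S_i$ equals that given $X_i$.

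The estimator $\hat\beta^x$ is any minimizer of $\sum_{i=1}^nK_iH_\alpha(Y_i-Z_i'\beta)$. The leading term of its error is $A^{-1}\Gamma$, where

$$\Gamma=\frac1{2N}\sum_{i=1}^nK_iZ_i\{\operatorname{sign}(\epsilon_i)+2\alpha-1+2(\alpha-G(X_i,\rho_i))\}.$$

THEOREM 2.1. *Under Assumptions 1, 3–5 and 8, if $r>d+2+2d/p$, then*

$$\hat\beta^x-\beta^x=A^{-1}\Gamma+O\big(h^{3p/2}(\log n)^{3/4}\big)\quad a.s. \tag{2.1}$$

The next theorem does not use Assumption 8.

THEOREM 2.2. *Under Assumptions 1 and 3–5, if $r>d+2+2d/p$ and $\eta\in(p/2,p)$ satisfies*

$$r>\frac{d+p}{2\eta-p},\qquad (r+1)\eta>2(2p+d)+\frac{d+1}{2}(p-\eta), \tag{2.2}$$

*then*

$$\hat\beta^x-\beta^x=A^{-1}\Gamma+O(h^{2p-\eta})\quad a.s. \tag{2.3}$$

*Remark* 2.1. These statements contain Theorems 2.1 and 2.2 of Honda (2000). His first theorem requires $r>d+7+4d/p$, and his second has $d$ in place of $(d+1)/2$ in (2.2). Both also require design points in general position and atomless conditional distributions (his Assumptions 2 and 6). His corollary on asymptotic normality needs in addition a central limit theorem for $\Gamma$, which we do not reconsider.

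*Remark* 2.2. The proofs of Honda's Lemmas 3.1 and 3.5 count cells as in $R^d$, although $\beta$ has dimension $|\Lambda|$, which exceeds $d$ when $p\ge2$. The count matters there because every cell contributes a mixing term. In our proof the size of the lattice does not enter the condition on $r$, so his stated conditions do suffice.

## 3. Proofs

Put $a=(\log n/N)^{1/2}$, so that $N\asymp h^{-2p}$ and $a\asymp h^p(\log n)^{1/2}$. For a constant $B$ to be fixed later, let

$$T=\{t\in n^{-1}\mathbb Z^{|\Lambda|}:|t|\le Ba\}.$$

This lattice has $O(n^{|\Lambda|})$ points.

Write $e_i=\epsilon_i-\rho_i=Y_i-Z_i'\beta^x$. Then $\hat\beta^x-\beta^x$ minimizes the convex function $Q(t)=(2N)^{-1}\sum_iK_iH_\alpha(e_i-Z_i't)$. A subgradient of $Q$ at any $t$ is

$$\Psi(t)=\frac1N\sum_{i=1}^nK_iZ_i\big(I\{e_i\le Z_i't\}-\alpha\big).$$

By Assumption 3, $G(X_i,0)=\alpha$ and $\epsilon_i\ne0$ a.s. when $X_i$ is near $x$. Hence

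$$\Psi(t)+\Gamma=\frac1N\sum_{i=1}^nf_i(t),\qquad f_i(t)=K_iZ_i\big[I\{e_i\le Z_i't\}-I\{\epsilon_i\le0\}+\alpha-G(X_i,\rho_i)\big]. \tag{3.1}$$

If $K_i\ne0$ and $t\in T$, then $|\rho_i|\le Ch^p$ and $|Z_i't|\le Ca$. So Assumption 3 gives, uniformly on $T$,

$$E\{f_i(t)\mid X_i\}=K_iZ_i\{G(X_i,\rho_i+Z_i't)-G(X_i,\rho_i)\}=K_iZ_iZ_i'\,g(X_i,0)\,t+O(K_ia^{3/2}), \tag{3.2}$$

$$|f_i(t)|\le F_i:=CK_i\big(I\{|\epsilon_i|\le Ca\}+a\big),\qquad E(F_i\mid X_i)\le CK_ia. \tag{3.3}$$

Also $EK_i\le Ch^d$, as the diagonal entry of $A$ with $\lambda=0$ shows.

The first lemma is deterministic. All its objects may depend on $n$.

LEMMA 3.1. *Let $Q$ be any convex function on $R^{|\Lambda|}$, with a minimizer $\hat t$ and a subgradient $\Psi(t)$ at each $t$. Suppose that $A$ and $A^{-1}$ are bounded, $|t^*|\le(B-1)a$, and $n^{-1}\le\delta=o(a)$. If*

$$\max_{t\in T}|\Psi(t)-A(t-t^*)|=O(\delta),$$

*then $\hat t-t^*=O(\delta)$.*

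PROOF. Write $\hat t-t^*=\ell u$ with $\ell\ge0$ and $|u|=1$. For a constant $c>0$, let $t$ be a point of $n^{-1}\mathbb Z^{|\Lambda|}$ nearest to $t^*+2c\delta A^{-1}u$. For large $n$ we have $t\in T$, and so $|\Psi(t)-2c\delta u|\le C\delta$ with $C$ independent of $c$. Take $c=C$. Then $u'\Psi(t)\ge c\delta$ and $|\Psi(t)|\le3c\delta$, whence

$$0\ge Q(\hat t)-Q(t)\ge\Psi(t)'(\hat t-t)\ge c\delta\ell-3c\delta|t-t^*|.$$

Thus $\ell\le3|t-t^*|=O(\delta)$. □

LEMMA 3.2. *For each $n$ consider $O(n^c)$ finite real sequences $(\xi_j)$, each adapted to a filtration $(\mathcal G_j)$, with $|\xi_j|\le b$ for a nonrandom $b=b_n$. With probability one, for all large $n$, all of them satisfy*

$$\Big|\sum_j\{\xi_j-E(\xi_j\mid\mathcal G_{j-1})\}\Big|\le\frac1b\sum_jE(\xi_j^2\mid\mathcal G_{j-1})+(c+2)\,b\log n.$$

PROOF. By scaling we may take $b=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $E(e^{\xi_j}\mid\mathcal G_{j-1})\le\exp E(\xi_j+\xi_j^2\mid\mathcal G_{j-1})$. Therefore

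$$\exp\sum_j\{\xi_j-E(\xi_j+\xi_j^2\mid\mathcal G_{j-1})\}$$

has mean at most one, and it exceeds $n^{c+2}$ with probability at most $n^{-c-2}$. The same holds for $(-\xi_j)$. A union bound and the Borel–Cantelli lemma finish the proof. □

Mixing is used only through the following inequality (Hall and Heyde (1980), Theorem A.5). If $\zeta$ is $\mathcal F_0$-measurable and $\xi$ is $\sigma(W_j:j\ge k)$-measurable, then

$$|\operatorname{Cov}(\zeta,\xi)|\le4\alpha_k\|\zeta\|_\infty\|\xi\|_\infty. \tag{3.4}$$

Write $\Delta\xi=E(\xi\mid\mathcal F_0)-E\xi$. The choice $\zeta=\operatorname{sign}(\Delta\xi)$ gives

$$E|\Delta\xi|\le4\alpha_k\|\xi\|_\infty. \tag{3.5}$$

LEMMA 3.3. *For each $n$ let $\phi$ range over $O(n^c)$ real functions bounded by $C$, write $\phi_i=\phi(W_i)$, and let $q=q_n\in\{1,\dots,n\}$. Suppose that*

(i) $E\max_\phi\{\sum_{i=1}^q(\phi_i-E\phi_i)\}^2\le Cq^3n^{-1}\log n$;

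(ii) $\max_\phi|\Delta\phi_q|\le Cq/n+D$, *where the random variables $D=D_n\ge0$ satisfy* $\sum_n(n/q)(\alpha_q+ED)<\infty$.

*Then* $\max_\phi|\sum_{i=1}^n(\phi_i-E\phi_i)|=O(q\log n)$.

PROOF. For $1\le j\le n/q$, let $U_j(\phi)$ be the sum of $\phi_i-E\phi_i$ over the block $(j-1)q<i\le jq$. The terms left over contribute $O(q)$. Put $V_j=\max_\phi|U_j(\phi)|\le Cq$ and $E_j=E(\,\cdot\mid\mathcal F_{(j-2)q})$. Apply Lemma 3.2 with $b=Cq$ to the odd blocks and to the even blocks. This gives

$$\max_\phi\Big|\sum_jU_j(\phi)\Big|\le\sum_j\max_\phi|E_jU_j(\phi)|+\frac Cq\sum_jE_jV_j^2+O(q\log n).$$

For $i$ in block $j$ we have $\mathcal F_{(j-2)q}\subset\mathcal F_{i-q}$. By (ii) and stationarity, $\max_\phi|E_j\phi_i-E\phi_i|$ is therefore at most $Cq/n$ plus a nonnegative variable of mean at most $ED$. By (3.5), $E_jV_j^2$ is at most $EV_1^2$ plus a nonnegative variable of mean at most $Cq^2\alpha_q$.

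In view of (i), the right side is thus at most $O(q\log n)+R$, where $R\ge0$ and $ER\le Cn(\alpha_q+ED)$. Markov's inequality and (ii) give $\sum_nP(R>q)<\infty$, so $R=O(q)$. □

For a single function we can take $D=|\Delta\phi_q|$, and then $ED\le C\alpha_q$. To check the series in (ii), note that if $q$ is of order $h^{-s}$ up to a power of $\log n$, then for every $c$

$$(r+1)s>2(2p+d)+m\quad\Longrightarrow\quad\sum_n\frac nq\,\alpha_q\,h^{-m}(\log n)^c<\infty. \tag{3.6}$$

The next lemma is the usual rate for kernel averages.

LEMMA 3.4. *Under Assumptions 1 and 3–5, if $r>d+2+2d/p$, then $\hat A-A=O(a)$, $\Gamma=O(a)$ and $\sum_{i=1}^nK_i=O(N)$.*

PROOF. Since $E\Gamma=O(h^p)$ and $EK_i\le Ch^d$, it suffices to prove $\sum_i(\phi_i-E\phi_i)=O(Na)$ for a single function with $|\phi_i|\le CK_i$. We have $\operatorname{Var}\phi_0\le Ch^d$. Assumption 5 and (3.4) give

$$\sum_{k\ge1}|\operatorname{Cov}(\phi_0,\phi_k)|\le C\sum_{k\le1/h}h^{d+1}+C\sum_{k>1/h}k^{-r}\le Ch^d,$$

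because $r>d+1$. Take $q=\lceil1/a\rceil$. The variance of a block is at most $CqN/n\le Cq^3n^{-1}\log n$, which is (i). Condition (ii) follows from (3.6) with $s=p$ and $m=0$, because $r>3+2d/p$. Finally $q\log n=O(Na)$. □

Now put $t^*=A^{-1}\Gamma$ and fix $B$ so that a.s. $|t^*|\le(B-1)a$ for large $n$. By (3.1) and Lemma 3.1, a representation with remainder $O(\delta)$, where $n^{-1}\le\delta=o(a)$, follows from

$$\max_{t\in T}\Big|\frac1N\sum_{i=1}^nf_i(t)-At\Big|=O(\delta). \tag{3.7}$$

PROOF OF THEOREM 2.1. The vector $f_i(t)$ is $\mathcal S_{i+1}$-measurable. By Assumption 8, its conditional moments given $\mathcal S_i$ are those given $X_i$. Hence (3.2), (3.3) and Lemma 3.4 give, uniformly on $T$,

$$\frac1N\sum_iE\{f_i(t)\mid\mathcal S_i\}=\hat At+O(a^{3/2})=At+O(a^{3/2}),\qquad\sum_iE\{|f_i(t)|^2\mid\mathcal S_i\}=O(Na).$$

Apply Lemma 3.2 to each coordinate with $b=a^{-1/2}$. Since $\log n=Na^2$,

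$$\max_{t\in T}\Big|\sum_i\big[f_i(t)-E\{f_i(t)\mid\mathcal S_i\}\big]\Big|=O(Na^{3/2}+a^{-1/2}\log n)=O(Na^{3/2}).$$

This proves (3.7) with $\delta=a^{3/2}\asymp h^{3p/2}(\log n)^{3/4}$. □

For Theorem 2.2 we apply Lemma 3.3 to the $f_i(t)$. Condition (ii) is checked by partitioning the $(d+1)$-dimensional sample space, which is why $|\Lambda|$ does not appear in (2.2).

LEMMA 3.5. *Under Assumptions 1 and 3–5, for $0<\tau\le a$ and $q\ge1$ there is a random variable $D\ge0$ with*

$$\max_{t\in T}|\Delta f_q(t)|\le Ch^d\tau+D,\qquad ED\le C(a/\tau)^{(d+1)/2}\alpha_q.$$

PROOF. The terms of $f_q(t)$ that do not involve $t$ are covered by (3.5). It remains to treat $wI\{e_q\le Z_q't\}$, where $w$ is a coordinate of $K_qZ_q$, so that $|w|\le K_q$.

Choose $C_0$ with $|z(u)'t|\le C_0a$ for $|u|\le1$ and $t\in T$. Partition the unit ball into $O((a/\tau)^d)$ sets of diameter at most $\tau/a$. Partition $[-C_0a,C_0a]$ into $O(a/\tau)$ intervals of length at most $\tau$, and add the two remaining half-lines. The products form $J=O((a/\tau)^{d+1})$ cells. Let $I_j$ indicate that $((X_q-x)/h,\,e_q)$ lies in cell $j$.

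Given $t\in T$, call a cell *cut* if $e\le z(u)'t$ holds at some but not all of its points $(u,e)$. No unbounded cell is cut. On a bounded cell $e-z(u)'t$ varies by at most $C\tau$, so $|e-z(u)'t|\le C\tau$ on every cut cell. By Assumption 3, $\chi=K_q\sum_{j\text{ cut}}I_j$ has mean at most $Ch^d\tau$.

Now $wI\{e_q\le Z_q't\}$ is the sum of some of the $wI_j$ and a remainder $\xi$ with $|\xi|\le\chi$. Since $|\Delta\xi|\le\Delta\chi+2E\chi$, we get

$$|\Delta(wI\{e_q\le Z_q't\})|\le\sum_{j=1}^J|\Delta(wI_j)|+\sum_{j=1}^J|\Delta(K_qI_j)|+Ch^d\tau.$$

The right side does not depend on $t$. Khintchine's inequality says that $(\sum_jy_j^2)^{1/2}$ is at most $\sqrt3$ times the average of $|\sum_j\sigma_jy_j|$ over $\sigma\in\{-1,1\}^J$. Together with the Cauchy–Schwarz inequality and (3.5), it gives

$$E\sum_j|\Delta(wI_j)|\le(3J)^{1/2}\max_\sigma E\Big|\Delta\Big(w\sum_j\sigma_jI_j\Big)\Big|\le CJ^{1/2}\alpha_q,$$

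because the cells are disjoint. The same bound holds with $K_q$ in place of $w$. □

PROOF OF THEOREM 2.2. We apply Lemma 3.3 to the coordinates of $f_i(t)$, $t\in T$, with $q=\lceil h^{-\eta}/\log n\rceil$. Put $\mu=h^da$. By (3.3), $F_i$ is bounded and $EF_i\le C\mu$. With (3.4), this gives

$$\operatorname{Var}\sum_{i=1}^qF_i\le Cq\Big\{\mu+\sum_{k\ge1}\min(\mu,k^{-r})\Big\}\le Cq\mu^{1-1/r}. \tag{3.8}$$

For every $t\in T$,

$$\Big|\sum_{i=1}^q\{f_i(t)-Ef_i(t)\}\Big|\le\Big|\sum_{i=1}^q(F_i-EF_i)\Big|+Cq\mu.$$

As $q\mu\to0$, the left side of (i) is at most $Cq\mu^{1-1/r}$. The first inequality in (2.2) says that $(d+p)(1-1/r)>2p+d-2\eta$. Hence $\mu^{1-1/r}=o(q^2/n)$, and (i) holds.

Next use Lemma 3.5 with $\tau=q/N$. Then $h^d\tau=q/n$, and $a/\tau$ is of order $h^{-(p-\eta)}$ up to a power of $\log n$. So (ii) follows from the second inequality in (2.2) and from (3.6), with $s=\eta$ and $m=(d+1)(p-\eta)/2$. We conclude that

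$$\max_{t\in T}\Big|\frac1N\sum_{i=1}^n\{f_i(t)-Ef_i(t)\}\Big|=O\Big(\frac{q\log n}N\Big)=O(h^{2p-\eta}).$$

By (3.2), $N^{-1}\sum_iEf_i(t)=At+O(a^{3/2})$. Since $p/2<\eta<p$, we have $a^{3/2}=o(h^{2p-\eta})$ and $h^{2p-\eta}=o(a)$. Thus (3.7) holds with $\delta=h^{2p-\eta}$. □

## 4. Uniform convergence and uniform Bahadur representation

Let $S\subset R^d$ be compact. Assumptions 1′ and 3′ are Assumptions 1 and 3 on neighborhoods of $S$ and of $S\times\{0\}$. Assumption 5′ is Assumption 5 uniformly in $x\in S$.

ASSUMPTION 4′. Assumption 4 holds, and $K$ is Lipschitz continuous on the closed unit ball.

ASSUMPTION 9. The distribution of $X_i$ has a bounded Lebesgue density.

THEOREM 4.1. *Under Assumptions 1′, 3′–5′, 8 and 9, if $r>4d+7+6d/p$, then (2.1) holds uniformly on $S$, with either $A$ or $\hat A$ in the leading term.*

THEOREM 4.2. *Under Assumptions 1′, 3′–5′ and 9, if $\eta\in(p/2,p)$ satisfies*

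$$r>\frac{d+p}{2\eta-p},\qquad(r+1)\eta>2(2p+d)+d(2p+1)+\frac{d+1}2(p-\eta), \tag{4.1}$$

*then (2.3) holds uniformly on $S$, with either $A$ or $\hat A$ in the leading term.*

THEOREM 4.3. *Under Assumptions 1′, 3′–5′ and 9, if $r>2d+3+3d/p$, then*

$$\sup_{x\in S}|\hat\beta^x-\beta^x|=O\big(h^p(\log n)^{1/2}\big)\quad a.s.$$

*Remark* 4.1. The mixing conditions of Honda's Theorems 4.1–4.3 imply the corresponding ones here. His Theorem 4.3 does not list Assumption 3′, but its proof follows his Lemma 3.2, which uses Assumption 3. We have therefore included it.

A superscript now indicates the point of estimation. For Theorem 4.1 put $\eta=p/2$ and $\delta=a^{3/2}$. For Theorem 4.2 put $\delta=h^{2p-\eta}$. In both cases $h^{-\eta}=O(N\delta)$ and

$$(r+1)\eta>2(2p+d)+d(2p+1). \tag{4.2}$$

Choose $S_n\subset S$ with $O(h^{-d(2p+1)})$ points, such that every point of $S$ is within $h^{2p+1}$ of one of them. Define

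$$\kappa_i^y=h^{2p}I\{|X_i-y|\le2h\}+I\big\{\big||X_i-y|-h\big|\le h^{2p+1}\big\}.$$

LEMMA 4.1. *Under the hypotheses of Theorem 4.1 or 4.2, the conclusions of Lemma 3.4, the estimate (3.7) and the bound $\sum_{i=1}^n\kappa_i^y=O(N\delta)$ hold uniformly over the points $y\in S_n$.*

PROOF. Lemma 3.2 applies to all $y\in S_n$ at once, since their number is polynomial in $n$. In the proof of Lemma 3.3 there is now one variable $R$ for each $y$. By a union bound, that lemma holds uniformly on $S_n$ provided its series converges after the terms are multiplied by $h^{-d(2p+1)}$. This adds $d(2p+1)$ to $m$ in (3.6).

For Lemma 3.4 the increase is covered by (4.2), which also implies $r>d+1$. For the proof of Theorem 2.2 it is covered by (4.1). The rest of Section 3 is unchanged, which proves the first two assertions.

By Assumption 9, $E\kappa_i^y\le Ch^{2p+d}\le C/n$. As in (3.8), a block of $q=\lceil h^{-\eta}/\log n\rceil$ such terms has variance at most $Cqn^{-1+1/r}$. Since (4.2) implies $2r\eta>2p+d$, condition (i) holds. The enlarged series converges by (4.2) and (3.6). Hence $\sum_i\kappa_i^y=O(1+q\log n)=O(N\delta)$. □

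PROOF OF THEOREMS 4.1 AND 4.2. For $x\in S$ take $y\in S_n$ with $|x-y|\le h^{2p+1}$. All bounds below are uniform in $x$. The binomial formula gives $Z_i^x=MZ_i^y$ for a nonrandom matrix $M$ within $O(h^{2p})$ of the identity. Also $\beta^x-\beta^y=O(h^{2p})$, so $\rho_i^x-\rho_i^y=O(h^{2p})$ when $|X_i-y|\le2h$. Both kernels vanish otherwise, and $|K_i^x-K_i^y|\le C\kappa_i^y$ by Assumption 4′.

Thus the $i$-th summands of $N\Gamma$ and $N\hat A$ change by at most $C\kappa_i^y$ when $y$ is replaced by $x$. Lemma 4.1 gives

$$\Gamma^y=O(a),\qquad\Gamma^x=\Gamma^y+O(\delta),\qquad\hat A^x=A^y+O(a),\qquad A^x=A^y+O(a). \tag{4.3}$$

The vector $M'\hat\beta^x-\beta^y$ minimizes the convex function

$$t\mapsto\frac1{2N}\sum_{i=1}^nK_i^xH_\alpha\big(e_i^y-(Z_i^y)'t\big),$$

which differs from $Q^y$ only in its weights. At every $t$ it therefore has a subgradient within $CN^{-1}\sum_i\kappa_i^y=O(\delta)$ of $\Psi^y(t)$. Lemmas 3.1 and 4.1 yield

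$$M'\hat\beta^x=\beta^y+(A^y)^{-1}\Gamma^y+O(\delta).$$

The right side is bounded and $h^{2p}=o(\delta)$, so $\hat\beta^x-\beta^x=(A^y)^{-1}\Gamma^y+O(\delta)$. By (4.3), replacing this leading term by $(A^x)^{-1}\Gamma^x$ or $(\hat A^x)^{-1}\Gamma^x$ costs $O(\delta+a^2)=O(\delta)$. □

PROOF OF THEOREM 4.3. The condition on $r$ makes both inequalities in (4.1) true at $\eta=p$, and hence at some $\eta\in(p/2,p)$. Theorem 4.2 and (4.3) then give $\hat\beta^x-\beta^x=O(a)$ uniformly on $S$. □
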